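# Statistical RIP from the dual distance: a short proof

Claude

*Autonomous unpublished manuscript*

## I. Introduction: RIP on most supports

In compressive sampling, a sparse vector $\boldsymbol x\in\mathbb R^N$ is to be found from $\Phi\boldsymbol x$, where $\Phi$ is an $m\times N$ matrix and $m\ll N$. For a $k$-subset $I$ of $[N]=\{1,\dots,N\}$, let $\Phi_I$ consist of the columns indexed by $I$. Recovery guarantees commonly require that

$$(1-\delta)\|\boldsymbol u\|_2^2\le\|\Phi_I\boldsymbol u\|_2^2\le(1+\delta)\|\boldsymbol u\|_2^2\qquad\text{for all }\boldsymbol u\in\mathbb R^k. \tag{1}$$

Equivalently, $\|\Phi_I^T\Phi_I-\mathrm{Id}\|\le\delta$, where $\|\cdot\|$ is the operator norm. Throughout, $k\ge1$, $0<\delta\le1$, $0<\epsilon<1$, and $l\ge2$ is an even integer.

*Definition 1 (SRIP):* The matrix $\Phi$ is $(k,\delta,\epsilon)$-SRIP if a uniformly random $k$-subset $I$ satisfies (1) with probability at least $1-\epsilon$.

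An $(m,N)$ code is a set $\mathcal C\subseteq\{0,1\}^m$ of size $N$, not necessarily linear. Its sampling matrix has one column $m^{-1/2}((-1)^{c_1},\dots,(-1)^{c_m})^T$ for each $\boldsymbol c\in\mathcal C$. Mazumdar and Barg showed that the dual distance $d^\perp(\mathcal C)$, recalled in Section III, controls the SRIP of this matrix.

*Theorem 1 ([9, Theorem 2]):* If $d^\perp(\mathcal C)>l$, $m$ is sufficiently large, and

$$m\ge\frac{2l\,k^{2+2/l}}{e\,\delta^2\epsilon^{2/l}}, \tag{2}$$

then the sampling matrix of $\mathcal C$ is $(k,\delta,\epsilon)$-SRIP.

The theorem is stated in [9] without proof; see [8] and the later version by Barg, Mazumdar and Wang [1, Theorem 5.4]. The known argument, summarized here from memory, works with a random $k$-subset. Gershgorin's theorem and a union bound reduce the problem to one row of the Gram matrix. Markov's inequality and convexity reduce it further to a moment of the distance distribution. The Pless identities turn that into a central binomial moment, which then needs its own estimate.

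The proof in Sections II and III keeps only Markov's inequality and convexity from this list. We draw the columns independently, which costs nothing because a repeated column already violates near-isometry. We then bound the whole Gram matrix at once by the Frobenius norm, and the only moment needed is a count of pairings. No outside result on codes or moments is used. The proof works for every $m$, improves the constant, and removes the factor $k^{2/l}$ from (2).

Section IV is not needed for Theorem 1. It shows that, with independent columns, a different count replaces $k^2$ in (2) by $4(k-1)$.

## II. Statistical RIP and Independent Columns

Draw $k$ indices from $[N]$ uniformly and independently. Let $\Psi$ be the $m\times k$ matrix of the corresponding columns of $\Phi$, and put

$$H=\Psi^T\Psi-\mathrm{Id}.$$

*Lemma 1:* If $\mathsf E\|H\|^l\le\epsilon\delta^l$, then $\Phi$ is $(k,\delta,\epsilon)$-SRIP.

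*Proof:* By Markov's inequality, the event $G=\{\|H\|<\delta\}$ has probability at least $1-\epsilon>0$. If an index is drawn twice, then $\Psi^T\Psi$ is singular, so $\|H\|\ge1\ge\delta$. Thus $G$ is contained in the event $D$ that the indices are distinct, and

$$\Pr(G\mid D)=\Pr(G)/\Pr(D)\ge1-\epsilon.$$

Given $D$, the indices form a uniformly random $k$-subset $I$, and $\|H\|=\|\Phi_I^T\Phi_I-\mathrm{Id}\|$. ∎

## III. Statistical RIP from the Dual Distance

Let $\boldsymbol c,\boldsymbol c'$ be independent uniformly random words of $\mathcal C$. Let $\boldsymbol b,\boldsymbol b'$ be their sign vectors, so that $b_a=(-1)^{c_a}$. The MacWilliams transform of the distance distribution of $\mathcal C$ is

$$A_w^\perp=\mathsf E\,K_w\big(d_H(\boldsymbol c,\boldsymbol c')\big).$$

Here $d_H$ is the Hamming distance, and the Krawtchouk polynomial $K_w(i)$ is the coefficient of $z^w$ in $(1-z)^i(1+z)^{m-i}$. The condition $d^\perp(\mathcal C)>l$ means that $A_1^\perp=\dots=A_l^\perp=0$.

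The next fact is due to Delsarte [3]. We include its proof for completeness.

*Lemma 2:* Let $d^\perp(\mathcal C)>l$, and let $a_1,\dots,a_s\in[m]$ with $s\le l$. Then $\mathsf E\,b_{a_1}\cdots b_{a_s}$ equals $1$ if every index occurs an even number of times, and $0$ otherwise.

*Proof:* Write $b_S=\prod_{a\in S}b_a$. For $i=d_H(\boldsymbol c,\boldsymbol c')$ we have $(1-z)^i(1+z)^{m-i}=\prod_a(1+b_ab_a'z)$. Hence $A_w^\perp=\sum_{|S|=w}(\mathsf E\,b_S)^2$, and so $\mathsf E\,b_S=0$ for $1\le|S|\le l$. Finally, $b_{a_1}\cdots b_{a_s}=b_S$, where $S$ is the set of indices occurring an odd number of times. ∎

*Theorem 2:* If $d^\perp(\mathcal C)>l$ and

$$m\ge\frac{l\,k^2}{2\,\delta^2\epsilon^{2/l}}, \tag{3}$$

then the sampling matrix of $\mathcal C$ is $(k,\delta,\epsilon)$-SRIP.

*Proof:* The diagonal of $H$ is zero, and every other entry is distributed as $\langle\boldsymbol b,\boldsymbol b'\rangle/m$. By independence,

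$$\mathsf E\langle\boldsymbol b,\boldsymbol b'\rangle^l=\sum_{a_1,\dots,a_l\in[m]}(\mathsf E\,b_{a_1}\cdots b_{a_l})^2.$$

By Lemma 2, this sum counts the sequences in which every index occurs an even number of times. Each such sequence arises by splitting the $l$ positions into pairs and assigning an index to each pair. The number of pairings is $1\cdot3\cdots(l-1)$. This is at most $(l/2)^{l/2}$ by the AM–GM inequality, since the $l/2$ factors have mean $l/2$. Therefore

$$\mathsf E H_{ij}^l\le m^{-l}\,m^{l/2}(l/2)^{l/2}=\Big(\frac{l}{2m}\Big)^{l/2}\qquad\text{for all }i,j.$$

The operator norm is at most the Frobenius norm, and $t\mapsto t^{l/2}$ is convex for $t\ge0$. Thus

$$\mathsf E\|H\|^l\le\mathsf E\Big(\sum_{i,j}H_{ij}^2\Big)^{l/2}\le k^{l-2}\sum_{i,j}\mathsf EH_{ij}^l\le\Big(\frac{lk^2}{2m}\Big)^{l/2}\le\epsilon\delta^l,$$

and Lemma 1 applies. ∎

The right side of (2) is $(4/e)k^{2/l}>1$ times the right side of (3). **Theorem 1 follows**, without the assumption that $m$ is large.

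## IV. Sketch Length Below $k^2$

The Frobenius norm ignores cancellation among the entries of $H$, which the trace of $H^l$ retains. Trace moments were applied to incoherent dictionaries by Gurevich and Hadani [5]. Xia and Xiong [12] and Chan, Kung and Xiong [2] used them to find limiting spectra of matrices built from linear codes. The count below follows the tradition of Füredi and Komlós [4], and its labeling of steps is familiar from norm bounds for graph matrices [6].

*Theorem 3:* If $d^\perp(\mathcal C)>l$ and

$$m\ge\frac{8l\,(k-1)\,k^{2/l}}{e\,\delta^2\epsilon^{2/l}}, \tag{4}$$

then the sampling matrix of $\mathcal C$ is $(k,\delta,\epsilon)$-SRIP.

Since $4(k-1)\le k^2$, this theorem also contains Theorem 1.

*Proof:* If $k=1$ then $H=0$, so assume $k\ge2$. Write $\sqrt m\,\Psi=(b_{a,i})$ and put $x=l(k-1)/(2m)$. As $H$ is symmetric with zero diagonal and $l$ is even,

$$\|H\|^l\le\operatorname{tr}H^l=m^{-l}\sum\ \prod_{t=1}^l b_{a_t,i_{t-1}}\,b_{a_t,i_t}.$$

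The sum runs over *walks*. A walk consists of rows $a_1,\dots,a_l\in[m]$ and columns $i_0,\dots,i_l\in[k]$ with $i_t\ne i_{t-1}$ and $i_l=i_0$.

Each step $t$ takes its two factors from different columns, so no column supplies more than $l$ factors. By independence of the columns and Lemma 2, a product has mean $1$ if every position $(a,i)$ occurs in it an even number of times, and mean $0$ otherwise. Call walks of the first kind *even*.

In an even walk, no row is used in exactly one step, so at most $l/2$ rows are used. Label a step F if it is the first use of its row, L if it is the last, and M otherwise. The labels F and L occur equally often, say $r$ times each.

Fix the string of labels. Choose $i_0$ in $k$ ways, and then choose $(a_t,i_t)$ for $t=1,\dots,l$ in order.

1. An F step has at most $m(k-1)$ choices.
2. An M step reuses a row, so it has at most $(l/2)(k-1)=mx$ choices.
3. An L step has at most $l/2$ choices, because it reuses a row and $i_t$ is then forced. Indeed, $b_{a_t,i_t}$ is the final factor from row $a_t$. So $(a_t,i_t)$ must be the unique position in that row occurring an odd number of times among the preceding factors, including $b_{a_t,i_{t-1}}$.

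Since $m(k-1)\cdot l/2=m^2x$, the number of even walks with these labels is at most

$$k\,(m^2x)^r(mx)^{l-2r}=k\,m^l\,(\sqrt x)^{r}(\sqrt x)^{r}x^{l-2r}.$$

This is $km^l$ times the weight of the string, where each F and each L weighs $\sqrt x$ and each M weighs $x$. Summing the weights of all strings in $\{\mathrm F,\mathrm L,\mathrm M\}^l$ gives

$$\mathsf E\|H\|^l\le k\,(2\sqrt x+x)^l.$$

Put $\eta=\delta(\epsilon/k)^{1/l}\le1$. Condition (4) says that $x\le e\eta^2/16$, so

$$2\sqrt x+x\le\Big(\frac{\sqrt e}{2}+\frac e{16}\Big)\eta\le(0.825+0.17)\,\eta<\eta.$$

Hence $\mathsf E\|H\|^l\le k\eta^l=\epsilon\delta^l$, and Lemma 1 applies. ∎

## V. Implications

For fixed $\delta,\epsilon,l$, the three theorems allow sparsity $k$ of the following orders.

| Code | Theorem 1 | Theorem 2 | Theorem 3 |
|---|---|---|---|
| Any code with $d^\perp>l$ | $m^{l/(2l+2)}$ | $m^{1/2}$ | $m^{l/(l+2)}$ |
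| Dual of a double-error-correcting BCH code, $l=4$ | $m^{2/5}$ | $m^{1/2}$ | $m^{2/3}$ |
| Delsarte–Goethals code of strength 7, $l=6$ | $m^{3/7}$ | $m^{1/2}$ | $m^{3/4}$ |

The exponent $3/7$ is the one obtained from orthogonal arrays in [1].

The SRIP assertion of [9, Theorem 4] follows from Theorem 1 with $\epsilon/3$ in place of $\epsilon$, because $3^{2/l}\le3$. The statements in [9] on unique recovery, codes of small width and the Lasso are separate results and are not treated here.

The individual tools used above are standard. The pairing count is the classical proof of Khintchine's inequality for even moments. Passing from moments of entries to moments of the Frobenius norm is a device from sketching, used by Kane and Nelson [7]; see also [11]. Nearly linear sample sizes for matrices with independent heavy-tailed columns are known through decoupling and matrix concentration [10, Theorem 5.62], with a logarithmic factor and unspecified constants. The contribution here is the short route to Theorem 1 through Lemma 1, together with the explicit conditions (3) and (4).
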